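# On the Bootstrap Efficiency of the MCD Estimator of Multivariate Location in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimum covariance determinant (MCD) estimator is a standard affine equivariant and robust estimator of multivariate location, and its efficiency on real data has been assessed by the bootstrap. We ask whether this assessment is valid when the dimension $d$ grows with the sample size $n$ in the range $(\log n)^{12}\ll d\ll n/(\log n)^2$. For Gaussian data, we prove that Efron's bootstrap is consistent for the linear contrasts of the exact MCD estimator, and for its efficiency, if and only if $d=o(n^{2/3})$. For multivariate $t$ data with $\nu\gg(\log n)^2$ degrees of freedom, the condition is $d\sqrt{\min(d,\nu)}=o(n)$. The first order behavior of the estimator does not change at this threshold, but in a resample it begins to prefer observations that were drawn repeatedly. We find the limiting bootstrap distribution below, at and above the threshold. When half of the data are retained, the true efficiency relative to the sample mean is 50% throughout, while the bootstrap efficiency tends to 23.0% above the threshold. Among regular exchangeable schemes with integer weights, only those that amount asymptotically to subsampling without replacement remain consistent.

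**Keywords and phrases:** Bootstrap consistency, exchangeable weights, half-sampling, increasing dimension, multivariate $t$ distributions.

## 1 Introduction

Given $n$ observations in $R^d$, the MCD estimator of location is the mean of those $h$ observations whose covariance matrix has the smallest determinant (see Rousseeuw and Leroy [12]). For fixed $d$, its asymptotic normality was proved by Butler, Davies and Jhun [3] under elliptic symmetry, and by Cator and Lopuhaä [4] for general distributions.

Dhar and Chaudhuri [5] compared this estimator with affine equivariant multivariate medians. For Gaussian and $t$-type models they used asymptotic variances, and they found that the Gaussian efficiency of the half-sample MCD estimator tends to 50% as $d\to\infty$. For real data they used the *bootstrap efficiency*, a ratio of bootstrap mean square errors. It is natural to ask whether these two measures agree when the dimension is large.

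Existing results suggest that they should agree as long as $d/n$ is small. For linear contrasts of least squares estimators, Mammen [10] justified the resampling of cases when $d^{1+\delta}/n\to0$. El Karoui and Purdom [7], whose work is the closest to ours, showed that it overestimates the variance when $d/n$ has a positive limit. The usual objections to bootstrapping a robust estimator are its cost and the accumulation of outliers in a resample (see Salibián-Barrera, Van Aelst and Willems [13]). Ties in a resample are known to invalidate the bootstrap for nearest neighbor matching (see Abadie and Imbens [1]). We know of no earlier theory for the bootstrap of the MCD estimator in increasing dimension.

We show that, for uncontaminated Gaussian data, the bootstrap fails already when $d$ is of order $n^{2/3}$. The reason is as follows. If a subset contains $m_i$ copies of the standardized observation $X_i$, the logarithm of its covariance determinant is roughly
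$$\frac1h\sum_i m_i(|X_i|^2-d)-\frac{d^2}{2h^2}\sum_i m_i^2 .$$
The first term rewards central observations and has order $\sqrt d$. The second rewards repeated observations and has order $d^2/n$. The second term is the same for all subsets of the original sample, but in a resample it competes with the first. A related effect, namely that observations inside and outside the MCD subset have differently distributed robust distances, was studied by Hardin and Rocke [8].

The results are stated in Section 2 and evaluated numerically in Section 3. All proofs are in the Appendix.

## 2 A comparative study of true and bootstrap efficiencies

Let $X_i=\theta+\sqrt{V_i}\,\Sigma^{1/2}G_i$, $1\le i\le n$, where $\Sigma$ is positive definite, $G_i\sim N_d(0,I)$, $\nu/V_i\sim\chi^2_\nu$, and all these variables are independent. Up to scale, this is the $t$-type model of [5] with $k=(d+\nu)/2$. The Gaussian model is included as $\nu=\infty$, $V_i=1$. All parameters may depend on $n$, and we assume throughout that
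$$\frac{d}{(\log n)^{12}}\to\infty,\qquad \frac{d(\log n)^2}{n}\to0,\qquad \frac{\nu}{(\log n)^2}\to\infty,\qquad \frac hn\to\gamma\in(0,1).\tag{A}$$
Write $\|x\|_\Sigma^2=x^T\Sigma^{-1}x$, and put
$$r=\Big(\frac1d+\frac1\nu\Big)^{-1},\qquad \kappa_n=\frac{d\sqrt r}{2\sqrt2\,h},\qquad Z_i=\sqrt{\frac r2}\Big(\frac{\|X_i-\theta\|_\Sigma^2}{d}-1\Big).$$

A resample contains $w_i$ copies of $X_i$. As in Præstgaard and Wellner [11], the vector $w$ is exchangeable and independent of the data. Its entries are non-negative integers with sum $n$. We assume that the scheme is *regular*, meaning that $P(\max_i w_i\le\log n)\to1$ and that, for some random variable $W$ on $\{0,1,\dots\}$ with $EW^2<\infty$,
$$\frac1n\#\{i:w_i=k\}\to P(W=k)\ \text{ for each }k,\qquad \frac1n\sum_iw_i^2\to EW^2\tag{W}$$
in probability. Then $EW=1$, and we write $c^2=\operatorname{Var}W$. For Efron's bootstrap, $W$ is Poisson with mean 1. For half-sampling, a case of the delete-$k$ jackknife (see Wu [15]), $n$ is even and a random half of the data receives weight 2. Both schemes are regular with $c=1$.

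Let $T$ and $T^*$ be the MCD estimators of the sample and of the resample, each with subset size $h$. Ties between optimal subsets are broken by a fixed rule based on the indices.

Suppose that $\kappa_n\to\kappa\in[0,\infty]$. Let $\Phi$ be the standard normal distribution function and $\pi_k=kP(W=k)$. We define thresholds $t_k$ by the equation
$$\sum_{k\ge1}\pi_k\Phi(t_k)=\gamma\tag{1}$$
together with the following rules.

- If $\kappa<\infty$, then $t_k=t+\kappa k$ for a real number $t$.
- If $\kappa=\infty$, let $k_0$ satisfy $\sum_{k>k_0}\pi_k<\gamma\le\sum_{k\ge k_0}\pi_k$. Then $t_k=-\infty$ for $k<k_0$ and $t_k=\infty$ for $k>k_0$, and (1) determines $t_{k_0}\in(-\infty,\infty]$.

**Theorem 1:** *Assume (A), let the scheme be regular, and let $\kappa_n\to\kappa\in[0,\infty]$. Then*
$$\Big\|T^*-\theta-\frac1h\sum_{i=1}^n w_i1\{Z_i\le t_{w_i}\}(X_i-\theta)\Big\|_\Sigma=o_P\big(\sqrt{d/n}\big).$$

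Thus the radius at which an observation is trimmed depends on how often it was drawn. The choice $w_i\equiv1$ gives the representation of $T$ itself, whose threshold is $z_\gamma=\Phi^{-1}(\gamma)$ for every $\kappa$.

Let $Z\sim N(0,1)$ be independent of $W$. Put $A=W1\{Z\le t_W\}$ and $p(z)=\sum_k\pi_k1\{z\le t_k\}$, so that $p(Z)=E(A\mid Z)$. Define
$$\rho=\frac{E\{A-p(Z)\}^2}{\gamma},\qquad \beta=\frac{Ep(Z)^2}{\gamma},\qquad \lambda=\frac{E[p(Z)-1\{Z\le z_\gamma\}]^2}{\gamma}.$$

Suppose that an estimator takes the values $T_1,\dots,T_B$ on $B$ independent resamples, and let $\bar T$ be their average. Its bootstrap mean square error is $\mathrm{BMSE}=B^{-1}\sum_b\|T_b-\bar T\|_\Sigma^2$. For $\Sigma=I$, this is the definition in [5].

**Theorem 2:** *Under the assumptions of Theorem 1, let $c>0$ and fix $B\ge2$. Then, in probability,*
$$\frac{\|\bar X-\theta\|_\Sigma^2}{\|T-\theta\|_\Sigma^2}\to\gamma,\qquad \frac{\mathrm{BMSE}(\text{sample mean})}{\mathrm{BMSE}(\text{MCD})}\to\frac{c^2}{\rho}\,\gamma .$$
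*If $\kappa=0$, or if $W$ takes only one positive value, then $\rho=c^2$ and $\lambda=0$. In every other case $\rho>c^2$.*

We next consider a single co-ordinate or, more generally, a linear contrast. For non-random vectors $v=v_n\neq0$, put
$$\zeta=\frac{\sqrt h\,v^T(T-\theta)}{(v^T\Sigma v)^{1/2}},\qquad \zeta^*=\frac{\sqrt h\,v^T(T^*-\theta)}{(v^T\Sigma v)^{1/2}}.$$
Let $P^*$ denote probability given the data. As usual, the scheme is called *consistent* if
$$\sup_x\big|P^*\{(\zeta^*-\zeta)/c\le x\}-P(\zeta\le x)\big|\to0\quad\text{in probability}.$$

**Theorem 3:** *Assume (A), and let the scheme be regular with $c>0$.*

*(a) If $\kappa_n\to\kappa\in[0,\infty]$, there are random variables $D_n$, not depending on the weights, such that*
$$\sup_x\Big|P^*(\zeta^*-\zeta\le x)-\Phi\Big(\frac{x-D_n}{\sqrt\rho}\Big)\Big|\to0\quad\text{in probability}.$$
*The variables $\zeta$, $D_n$ and $\zeta+D_n$ converge jointly in distribution to centered Gaussian variables with variances $1$, $\lambda$ and $\beta$.*

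*(b) The scheme is consistent if and only if $\kappa_n\to0$ or $W$ takes only one positive value. In particular, half-sampling is consistent throughout (A). Efron's bootstrap is consistent if and only if $d\sqrt{\min(d,\nu)}=o(n)$, which for Gaussian data means $d=o(n^{2/3})$.*

## 3 Numerical values for the half-sample estimator

Consider Efron's bootstrap with $\gamma=1/2$. Then $\pi_k=e^{-1}/(k-1)!$, and the definitions give
$$\beta=2\sum_{k,l}\pi_k\pi_l\Phi(t_{\min(k,l)}),\qquad \rho=2\sum_kk\pi_k\Phi(t_k)-\beta .$$
For $\kappa=\infty$, we have $k_0=2$ and $\Phi(t_2)=2-e/2$. Apart from $o_P(n)$ exceptions, the MCD subset of a resample then contains every observation drawn at least three times and no observation drawn only once (see Lemma 3). In this case
$$\beta=\frac3e-\frac4{e^2},\qquad \rho=2-\frac1e+\frac4{e^2}=2.173\ldots$$

By Theorem 3(a), the equal-tailed percentile interval for $v^T\theta$ with nominal level $2\Phi(z)-1$ has limiting coverage $2\Phi(z\sqrt{\rho/\beta})-1$. Table 1 evaluates these formulas. For orientation, Gaussian data with $d=50$, $n=500$ and $h=250$ have $\kappa_n=0.5$.

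Table 1: Limits for the half-sample MCD estimator under Efron's bootstrap. Efficiencies are relative to the sample mean.

| | $\kappa=0$ | $\kappa=0.25$ | $\kappa=0.5$ | $\kappa=1$ | $\kappa=\infty$ |
|---|---|---|---|---|---|
| True efficiency | 50% | 50% | 50% | 50% | 50% |
| Bootstrap efficiency | 50% | 38.7% | 32.5% | 26.9% | 23.0% |
| Variance inflation $\rho$ | 1 | 1.29 | 1.54 | 1.86 | 2.17 |
| Coverage of 95% percentile interval | 95% | 98.1% | 99.3% | 99.9% | 99.99% |

## 4 Some concluding remarks

The error of the bootstrap has a definite direction. By Theorem 2, no regular scheme overstates the limiting efficiency of the MCD estimator, and every inconsistent one understates it. Half-sampling removes the error without any knowledge of $\kappa$ or $\nu$.

The same mechanism makes averaging over resamples effective. By (7) below, the average of $B$ bootstrap MCD estimates has limiting efficiency $\gamma/(\beta+\rho/B)$. For $\gamma=1/2$, $\kappa=\infty$ and $B=1000$, this is 88.6%. We make no claim about the robustness of this average.

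Our theorems concern the exact minimizer of the determinant. They assert convergence in probability and in distribution, and we have not proved convergence of moments. They do not cover fixed $\nu$, dimensions proportional to $n$, or the reweighted estimator. The data sets analyzed in [5] have $d\le4$, so no conclusion about those particular figures follows. We have not tried to optimize the powers of $\log n$ in (A).

## 5 Appendix: Proofs

By affine equivariance, we take $\theta=0$ and $\Sigma=I$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Put $L=\log n$ and $\sigma=d\sqrt{2/r}$, so that
$$|X_i|^2=d+\sigma Z_i,\qquad \kappa_n=\frac{d^2}{2h\sigma},\qquad \sqrt{2d}\le\sigma=o(d).$$
The letter $C$ denotes constants that do not depend on $n$, and "w.h.p." means with probability tending to one.

We use the following standard facts (see Boucheron, Lugosi and Massart [2] and Vershynin [14]). Here $g$ is a standard Gaussian vector, and $\eta$ is a vector of independent symmetric signs.

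- **(F1)** The unit sphere of $R^d$ has a subset $\mathcal N$ of at most $9^d$ points such that $|x|\le2\max_{v\in\mathcal N}v^Tx$ for all $x$, and $\|M\|\le2\max_{v\in\mathcal N}|v^TMv|$ for all symmetric $M$.
- **(F2)** On a class of sets of VC dimension $D$, the empirical measure satisfies $E\sup|P_n-P|\le C\sqrt{D/n}$.
- **(F3)** If $F$ is $\ell$-Lipschitz, then $\operatorname{Var}F(g)\le\ell^2$ and $P(|F(g)-EF(g)|>x)\le2e^{-x^2/(2\ell^2)}$. If $F$ is also convex, then $P(F(\eta)>EF(\eta)+x)\le e^{-x^2/(8\ell^2)}$.
- **(F4)** (Sudakov–Fernique) If two finite families of vectors satisfy $|x_j-x_k|\le|x'_j-x'_k|$ for all $j,k$, then $E\max_jg^Tx_j\le E\max_jg^Tx_j'$.
- **(F5)** (Contraction) If $|b_i|\le b$ for all $i$, then $E\max_j\sum_i\eta_ib_ix_{ji}\le b\sqrt{\pi/2}\,E\max_jg^Tx_j$.

Since $Z_1=V_1\sqrt{r/2}\,(|G_1|^2/d-1/V_1)$, the variable $Z_1$ converges in distribution to $N(0,1)$, and $EZ_1^2=O(1)$. Standard chi-square estimates also give $E(\sqrt{V_1}-1)^2=O(1/\nu)$ and, w.h.p., $\max_iV_i\le2$ and $\max_i|X_i|\le C\sqrt d$.

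In proving Theorem 1, we may pass to subsequences and condition on the weights. We may therefore assume that they are non-random, bounded by $L$, and satisfy (W). For each fixed $K$, (W) gives $n^{-1}\sum_iw_i^21\{w_i>K\}\to E[W^2;W>K]$. Hence
$$\sum_iw_i^2\le Cn,\qquad \max_{\#I\le\delta_nn}\ \sum_{i\in I}w_i^2=o(n)\quad\text{whenever }\delta_n\to0.\tag{2}$$

Call an integer vector $m$ *admissible* if $0\le m_i\le w_i$ and $\sum m_i=h$. There are at most $\prod(w_i+1)\le2^n$ such vectors. Put
$$\mu(m)=\frac1h\sum_im_iX_i,\qquad S(m)=\frac1h\sum_im_iX_iX_i^T,\qquad \widehat\Sigma(m)=S(m)-\mu(m)\mu(m)^T .$$
Then $T^*=\mu(\hat m)$, where $\hat m$ minimizes $\det\widehat\Sigma(m)$. Let $\mathcal M$ be the set of admissible $m$ for which $m_i\in\{0,w_i\}$ for all but at most one $i$.

The proof has two stages. Lemmas 1–3 identify $\hat m$ up to $o_P(n)$ co-ordinates. This is not yet enough, since those co-ordinates could move the mean by much more than $\sqrt{d/n}$. Lemma 4 and the symmetry $X_i\mapsto-X_i$ show that they do not.

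**Lemma 1:** *(a) For any non-random $K=K_n\ge0$, w.h.p.*
$$Q(K):=\max_{v\in\mathcal N}\sum_iw_i^2(v^TX_i)^21\{|v^TX_i|>K\}\le C(ne^{-K^2/8}+L^2d),$$
*where $C$ does not depend on $K$.*

*(b) There are constants $0<c_0<1<C_0$ such that, w.h.p., $c_0I\preceq\widehat\Sigma(m)\preceq S(m)\preceq C_0I$ for all admissible $m$, and $\hat m\in\mathcal M$.*

**Proof of Lemma 1:** (a) If $V_i\le2$, the $i$-th summand is at most $2w_i^2q_i$, where $q_i=(v^TG_i)^21\{|v^TG_i|>K/\sqrt2\}$. Direct integration gives $Ee^{q_i/4}-1\le\sqrt2e^{-K^2/8}$. Since $w_i\le L$, convexity yields
$$E\exp\{w_i^2q_i/(4L^2)\}\le1+\sqrt2e^{-K^2/8}w_i^2/L^2 .$$
By Markov's inequality, $\sum w_i^2q_i\le4\sqrt2e^{-K^2/8}\sum w_i^2+12L^2d$ outside an event of probability at most $e^{-3d}$. A union bound over $\mathcal N$ proves (a).

(b) The upper bound follows from (a) with $K=0$, since $m_i\le w_i^2$.

For the lower bound, consider the slabs $\{x:|v^Tx-b|\le\delta\}$ with $|v|=1$ and $b\in R$. Each has probability at most $\delta$, and together they form a class of VC dimension $O(d)$. By (F2), w.h.p. each contains at most $2\delta n$ of the $X_i$. Their total weight is at most $(2\delta n\sum w_i^2)^{1/2}$, which is below $h/2$ for a small fixed $\delta$. Taking $b=v^T\mu(m)$, we get $v^T\widehat\Sigma(m)v\ge\delta^2/2$.

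Finally, suppose that $0<m_i<w_i$ and $0<m_j<w_j$ for some $i\ne j$. Then $m^\pm=m\pm(e_i-e_j)$ are admissible, and
$$\widehat\Sigma(m)=\tfrac12\{\widehat\Sigma(m^+)+\widehat\Sigma(m^-)\}+h^{-2}(X_i-X_j)(X_i-X_j)^T .$$
The function $\log\det$ is concave and strictly increasing on positive definite matrices, and $X_i\neq X_j$ almost surely. So $m$ is not a minimizer. □

Let $\Lambda$ be the continuously differentiable function on $R$ that equals $\log$ on $[c_0,C_0]$ and is affine on each side of this interval. It is concave, and $1/C_0\le\Lambda'\le1/c_0$. The map $M\mapsto\operatorname{tr}\Lambda(M)$ is therefore concave on symmetric matrices, with gradient $\Lambda'(M)$. Define
$$\Psi(m)=\operatorname{tr}\Lambda(S(m)),\qquad \mathcal M(\epsilon)=\{m\in\mathcal M:\Psi(m)\le\min_{\mathcal M}\Psi+\epsilon\},\qquad \epsilon_0=C_0/c_0 .$$
On the event in Lemma 1(b),
$$\Psi(m)-\log\det\widehat\Sigma(m)=\log\{1+\mu(m)^T\widehat\Sigma(m)^{-1}\mu(m)\}\in\big[0,|\mu(m)|^2/c_0\big],$$
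and $|\mu(m)|^2\le\|S(m)\|\le C_0$. Consequently, w.h.p.,
$$\hat m\in\mathcal M\big(|\mu(\hat m)|^2/c_0\big)\subseteq\mathcal M(\epsilon_0).\tag{3}$$

**Lemma 2:** *There is a non-random function $\psi$, invariant under permutations of the co-ordinates of $m$, such that uniformly over admissible $m$,*
$$\frac h\sigma\Psi(m)=\sum_im_iZ_i-\psi(m)+o_P(n),\qquad \psi(m)=\kappa_n\Big\{\sum_im_i^2+o(n)\Big\}.$$

**Proof of Lemma 2:** Let $\varphi(s)=s-1-\Lambda(s)$. This function is non-negative, vanishes only at 1, equals $s-1-\log s$ near 1, and grows linearly at infinity. Hence, for $s\ge0$,
$$s\varphi'(s)^2\le C\varphi(s),\qquad |\varphi(s)-\tfrac12(s-1)^2|\le C|s-1|^3 .\tag{4}$$
For $x=(x_1,\dots,x_n)\in R^{nd}$, put $S_x=h^{-1}\sum m_ix_ix_i^T$ and $f_m(x)=\operatorname{tr}\varphi(S_x)$. Then
$$\Psi(m)=\frac\sigma h\sum_im_iZ_i-f_m(X).$$
We take $\psi(m)=(h/\sigma)Ef_m(G)$, which is permutation invariant.

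We have $E\operatorname{tr}(S_G-I)^2=d(d+1)\sum m_i^2/h^2$. Bernstein's inequality and (F1) give, for $u\ge0$,
$$P\Big(\|S_G-I\|>C\sqrt{(d+u)/n}+CL(d+u)/n\Big)\le2e^{-u}.$$
Thus $E\operatorname{tr}|S_G-I|^3\le Cd(d/n)^{3/2}=o(d^2/n)$. The second inequality in (4) now gives the stated form of $\psi$, and also $Ef_m(G)\le Cd^2/n$.

Next, $\nabla_{x_i}f_m=(2m_i/h)\varphi'(S_x)x_i$. By the first inequality in (4),
$$|\nabla f_m|^2\le\frac{4L}h\operatorname{tr}\{S_x\varphi'(S_x)^2\}\le\frac{CL}nf_m .$$
So $F_m=\sqrt{1+f_m}$ is $C\sqrt{L/n}$-Lipschitz on $R^{nd}$. By (F3) and a union bound over at most $2^n$ vectors, $\max_m|F_m(G)-EF_m(G)|\le C\sqrt L$ w.h.p. Further, $\sum_i|X_i-G_i|^2=O_P(nd/\nu)$. Since $1+d/\nu=d/r$, we obtain
$$\max_m|F_m(X)-EF_m(G)|=O_P(\sqrt{Ld/r}).$$
Using $EF_m(G)\le1+Cd/\sqrt n$ and $\operatorname{Var}F_m(G)\le CL/n$, we conclude that
$$\max_m|f_m(X)-Ef_m(G)|=O_P\Big(\frac{Ld}r+\sqrt{\frac{Ld}r}\,\frac d{\sqrt n}\Big)=\sigma\,O_P\Big(\frac L{\sqrt r}+\sqrt{\frac{Ld}n}\Big).$$
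This is $o_P(\sigma)$ by (A). □

**Lemma 3:** *Let $a_i=w_i1\{Z_i\le t_{w_i}\}$. Then $\max_{m\in\mathcal M(\epsilon_0)}\#\{i:m_i\ne a_i\}=o_P(n)$.*

**Proof of Lemma 3:** All error terms below are uniform over $m\in\mathcal M(\epsilon_0)$. By (1), (W) and Chebyshev's inequality, $\sum a_i=h+o_P(n)$. Empty or fill co-ordinates of $a$ one at a time, the last one possibly only in part, until the sum is $h$. This produces $m'\in\mathcal M$ that differs from $a$ in $o_P(n)$ places.

Call a random vector $\xi$ *compatible* if $\sum\xi_i^2=O_P(n)$, $a_i=w_i$ whenever $\xi_i<0$, and $a_i=0$ whenever $\xi_i>0$. In that case $(m_i-a_i)\xi_i\ge|\xi_i|1\{m_i\ne a_i\}$. Also $\sum(m_i'-a_i)\xi_i=o_P(n)$, by (2) and the Cauchy–Schwarz inequality. Therefore
$$\sum_{i:m_i\ne a_i}|\xi_i|\le\sum_i(m_i-m'_i)\xi_i+o_P(n).\tag{5}$$
The same holds with $m'$ replaced by any element of $\mathcal M$ that differs from $a$ in $o_P(n)$ places. We also note that $\sum m_i^2=\sum m_iw_i+O(L^2)$ on $\mathcal M$, and that $h\epsilon_0/\sigma=o(n)$.

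First, let $\kappa<\infty$. The vector $\xi_i=Z_i-t-\kappa w_i$ is compatible, and Lemma 2 gives $(h/\sigma)\Psi(m)=th+\sum m_i\xi_i+o_P(n)$ uniformly on $\mathcal M$. Since $\Psi(m)\le\Psi(m')+\epsilon_0$, the left side of (5) is $o_P(n)$. For every $\delta>0$, it follows that
$$\#\{i:m_i\ne a_i\}\le\#\{i:|\xi_i|\le\delta\}+o_P(n).$$
The first count on the right has expectation at most $n(\delta+o(1))$, because the distribution function of $Z_1$ converges uniformly to $\Phi$. Letting $\delta\to0$ proves the claim.

Next, let $\kappa=\infty$. The vector $\xi_i=k_0-w_i$ is compatible. Since $\sum w_i|Z_i|=O_P(n)$, Lemma 2 gives
$$\frac{h}{\sigma\kappa_n}\Psi(m)=-k_0h+\sum_im_i\xi_i+o_P(n)$$
uniformly on $\mathcal M$. By (5), $m_i=a_i$ for all but $o_P(n)$ indices outside $J=\{i:w_i=k_0\}$. Together with (2) and $\sum(m_i-a_i)=o_P(n)$, this implies $\sum_{i\in J}(m_i-a_i)=o_P(n)$. If $t_{k_0}=\infty$, then $m_i\le a_i$ on $J$, and the proof is complete.

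Otherwise, permute the entries of $m$ within $J$ to obtain $m''\in\mathcal M$ that differs from $a$ in $o_P(n)$ places. This is possible because, apart from one entry, both vectors take only the values $0$ and $k_0$ on $J$, and their sums over $J$ differ by $o_P(n)$. The vector $\xi_i=(Z_i-t_{k_0})1\{i\in J\}$ is compatible. As $\psi(m'')=\psi(m)$, Lemma 2 gives
$$\sum_i(m_i-m''_i)\xi_i=\sum_i(m_i-m_i'')Z_i\le h\epsilon_0/\sigma+o_P(n).$$
Apply (5) with $m''$, and count the indices in $J$ with $|\xi_i|\le\delta$ as before. □

The next lemma adapts an idea of Ding, Eldan and Zhai [6, Lemma 2.3]. They bound the Gaussian width of the set of near-maximizers of a Gaussian field by adding a small independent copy of the field. Here we perturb the squared lengths of the observations.

**Lemma 4:** *Let $s_i(m)=1\{m_i>0\}$ and $\omega(\epsilon)=E_g\max_{m\in\mathcal M(\epsilon)}g^Ts(m)$, where $g\sim N_n(0,I)$ is independent of the data. Then $E\omega(\epsilon)\le Cn\sqrt\epsilon\,d^{-1/4}$ for every $\epsilon>0$.*

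**Proof of Lemma 4:** Write $X_i=\sqrt{y_i}\,u_i$ with $|u_i|=1$. The directions $u_i$ are independent of $y=(y_1,\dots,y_n)$, and we condition on them. For $z\in R^n$, put
$$\Psi_z(m)=\operatorname{tr}\Lambda\Big(\frac1h\sum_im_iz_iu_iu_i^T\Big),\qquad H(z)=\max_{m\in\mathcal M}\{-\Psi_z(m)\}.$$
The function $\Psi_z(m)$ is concave in $z$. Its $i$-th partial derivative lies between $m_i/(C_0h)$ and $m_i/(c_0h)$ at every $z$.

Let $D(m)$ be its gradient at $z=y$. For $\tau>0$ and $m\in\mathcal M(\epsilon)$, concavity gives
$$H(y-\tau g)\ge-\Psi_y(m)+\tau g^TD(m)\ge H(y)-\epsilon+\tau g^TD(m).$$
If $s_i(m)\neq s_i(m')$, then one of $D_i(m)$ and $D_i(m')$ is zero and the other is at least $1/(C_0h)$. So $|D(m)-D(m')|\ge|s(m)-s(m')|/(C_0h)$, and (F4) yields
$$\frac{\tau\,\omega(\epsilon)}{C_0h}\le\epsilon+E_gH(y-\tau g)-H(y).\tag{6}$$

On the other hand, $|H(z)-H(z')|\le\sum w_i|z_i-z_i'|/(c_0h)$. Let $F$ and $f$ be the distribution function and the density of $y_1$. Couple the laws of $y_i-\tau g_i$ and $y_i$ through their quantiles, independently over $i$. This gives
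$$EH(y-\tau g)-EH(y)\le\frac n{c_0h}\int|EF(x+\tau g_1)-F(x)|\,dx\le\frac{n\tau^2}{2c_0h}\int|f'(x)|\,dx,$$
where the last step uses Taylor's formula and $Eg_1=0$.

The $\chi^2_d$ density is unimodal with maximum $O(d^{-1/2})$, so its total variation is $O(d^{-1/2})$. Since $y_1=V_1|G_1|^2$ and $EV_1^{-1}=1$, the same bound holds for $\int|f'|$. Taking expectations in (6), we get $E\omega(\epsilon)\le Cn(\epsilon/\tau+\tau/\sqrt d)$. Now choose $\tau=\sqrt\epsilon\,d^{1/4}$. □

**Proof of Theorem 1:** We must show that $|\mu(\hat m)-\mu(a)|=o_P(\sqrt{d/n})$. Represent the data as $X_i=\eta_iY_i$, where $Y$ has the same distribution as $X$ and the signs $\eta$ are independent of $Y$. The sets $\mathcal M(\epsilon)$, the widths $\omega(\epsilon)$ and the vector $a$ depend only on $Y$.

Put $\Delta_i(m)=s_i(m)-s_i(a)$. For $m\in\mathcal M$, we have $m_i-a_i=w_i\Delta_i(m)$ for all but at most one $i$, where the discrepancy is at most $L$. For $v\in\mathcal N$, define
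$$b_i(v)=w_i\,v^TY_i\,1\{|v^TY_i|\le L\},\qquad U(v,\epsilon)=\max_{m\in\mathcal M(\epsilon)}\sum_i\eta_i\Delta_i(m)b_i(v).$$
By (F1), every $m\in\mathcal M(\epsilon)$ satisfies
$$h|\mu(m)-\mu(a)|\le2\max_{v\in\mathcal N}U(v,\epsilon)+\frac{2Q(L)}L+L\max_i|X_i| .$$
By Lemma 1(a), the last two terms are $O_P(Ld)$, which is $o_P(\sqrt{nd})$ by (A).

Since $|b_i(v)|\le L^2$, fact (F5) gives $E_\eta U(v,\epsilon)\le\sqrt{\pi/2}\,L^2\omega(\epsilon)$. For $\epsilon\le\epsilon_0$, the function $U(v,\epsilon)$ is convex in $\eta$ and $\ell$-Lipschitz, where
$$\ell^2=\max_{v\in\mathcal N}\max_{m\in\mathcal M(\epsilon_0)}\sum_i\Delta_i(m)^2b_i(v)^2\le K^2\max_{m\in\mathcal M(\epsilon_0)}\sum_{i:m_i\ne a_i}w_i^2+Q(K)$$
for every fixed $K$. The first term on the right is $o_P(n)$ by Lemma 3 and (2). Applying Lemma 1(a) and letting $K\to\infty$, we find that $\ell^2=o_P(n)$.

Let $\epsilon_j=2^{-j}\epsilon_0$ for $0\le j\le j_0$, where $j_0=O(L)$ is the first index with $\epsilon_{j_0}\le d/n$. By (F3), given $Y$, the inequalities
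$$U(v,\epsilon_j)\le\sqrt{\pi/2}\,L^2\omega(\epsilon_j)+5\ell\sqrt d,\qquad v\in\mathcal N,\ j\le j_0,$$
hold simultaneously outside an event of probability at most $9^d(j_0+1)e^{-25d/8}$, which tends to zero. The widths are non-negative, and Lemma 4 and (A) give
$$E\sum_{j\le j_0}\frac{L^2\omega(\epsilon_j)}{n\sqrt{\epsilon_j}}\le CL^3d^{-1/4}\to0 .$$
Since every $\epsilon_j$ exceeds $d/(2n)$, these estimates show that
$$\delta_n:=\max_{j\le j_0}\ \max_{m\in\mathcal M(\epsilon_j)}\frac{|\mu(m)-\mu(a)|}{\sqrt{\epsilon_j}}=o_P(1).$$

On the event (3), take the largest $j\le j_0$ with $\hat m\in\mathcal M(\epsilon_j)$. If $j=j_0$, then $\epsilon_j\le d/n$. Otherwise $\hat m\notin\mathcal M(\epsilon_j/2)$, and (3) gives $\epsilon_j<2|\mu(\hat m)|^2/c_0$. In both cases,
$$|\mu(\hat m)-\mu(a)|\le C\delta_n\big\{\sqrt{d/n}+|\mu(a)|+|\mu(\hat m)-\mu(a)|\big\}.$$
Averaging over the signs shows that $E|\mu(a)|^2\le h^{-2}\sum w_i^2E|X_i|^2\le Cd/n$. As $\delta_n=o_P(1)$, the theorem follows. □

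**Proof of Theorem 2:** Let $w^{(1)},\dots,w^{(B)}$ be the weight vectors, let $T_1,\dots,T_B$ be the corresponding MCD estimates, and let $W_1,\dots,W_B$ be independent copies of $W$, independent of $Z$. By exchangeability, for $b\neq b'$ the count $\#\{i:w_i^{(b)}=k,\ w_i^{(b')}=l\}$ is hypergeometric given the two marginal counts. Divided by $n$, it therefore converges in probability to $P(W=k)P(W=l)$.

Consider two sums $\mu(a)$ and $\mu(a')$ in which $a_i$ and $a'_i$ are each of one of the forms
$$1\{Z_i\le z_\gamma\},\qquad w_i^{(b)}1\{Z_i\le t_{w_i^{(b)}}\},\qquad p(Z_i),\qquad \gamma,\qquad \gamma w_i^{(b)} .$$
Let $\alpha$ and $\alpha'$ be the same functions of $(Z,W_1,\dots,W_B)$. As before, we may condition on the weights. We have
$$h^2\mu(a)^T\mu(a')=d\sum_ia_ia_i'+\sigma\sum_ia_ia_i'Z_i+\sum_{i\ne j}a_ia_j'X_i^TX_j .$$
The second term is $O_P(n\sigma)=o_P(nd)$. By sign symmetry, the third has second moment $O(n^2d)$, so it is also $o_P(nd)$. For the first term, group the indices according to their weights, apply the law of large numbers in each group, and discard large weights using (2). This gives
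$$\frac hd\,\mu(a)^T\mu(a')\to\frac{E(\alpha\alpha')}{\gamma}\quad\text{in probability}.\tag{7}$$

By Theorem 1, $T$ and $T_b$ are sums of the first and second forms, up to $o_P(\sqrt{d/n})$. Up to a factor tending to one, the means of the sample and of the resamples are sums of the fourth and fifth forms. Hence $(h/d)|T|^2\to1$ and $(h/d)|\bar X|^2\to\gamma$. For $b\neq b'$, we get $(h/d)|T_b-T_{b'}|^2\to2\rho$, and the corresponding limit for the resample means is $2\gamma c^2$. Since $\mathrm{BMSE}=(2B^2)^{-1}\sum_{b,b'}|T_b-T_{b'}|^2$, both limits in the theorem follow.

It remains to compare $\rho$ with $c^2$. The $\pi_k$ sum to one, and $\Phi(t_k)$ is non-decreasing in $k$. Chebyshev's association inequality and (1) give
$$EA^2=\sum_k\pi_kk\,\Phi(t_k)\ge\Big(\sum_k\pi_kk\Big)\gamma=\gamma(1+c^2),$$
with strict inequality unless $\Phi(t_k)=\gamma$ whenever $\pi_k>0$. Also $Ep(Z)^2\le Ep(Z)=\gamma$, because $0\le p\le1$. Therefore
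$$\rho=\frac{EA^2-Ep(Z)^2}{\gamma}\ge c^2 .$$

Suppose that $\kappa>0$ and that $W$ takes at least two positive values. If $\kappa<\infty$, their thresholds differ. If $\kappa=\infty$, at least one of their thresholds is infinite. In both cases $\rho>c^2$. In the remaining cases, $t_k=z_\gamma$ whenever $\pi_k>0$. Then $A=W1\{Z\le z_\gamma\}$, which gives $\rho=c^2$ and $\lambda=0$. □

**Proof of Theorem 3:** (a) We may take $|v|=1$. Let $\tilde T=h^{-1}\sum p(Z_i)X_i$ and $D_n=\sqrt h\,v^T(\tilde T-T)$, and take two independent resamples. The joint distribution of $(T,\tilde T,T_1,T_2)$ is invariant under a common rotation. So we may replace $v$ by $g/|g|$, where $g\sim N_d(0,I)$ is independent of everything else.

Given the data and the weights, $\sqrt{h/d}\,(g^TT,g^T\tilde T,g^TT_1,g^TT_2)$ is a centered Gaussian vector. Its covariance matrix converges in probability by Theorem 1 and (7), and $|g|^2/d\to1$. Hence $\sqrt h\,(v^TT,v^T\tilde T,v^TT_1,v^TT_2)$ is asymptotically Gaussian, with the covariances given by (7). This yields the stated limit for $\zeta$, $D_n$ and $\zeta+D_n$.

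It also shows that the variables $R_b=\sqrt h\,v^T(T_b-\tilde T)$, $b=1,2$, converge to independent $N(0,\rho)$ variables. We now use the two-copy argument of Hoeffding [9]. Since $R_1$ and $R_2$ are independent and identically distributed given the data,
$$EP^*(R_1\le x)\to\Phi(x/\sqrt\rho),\qquad E\{P^*(R_1\le x)\}^2=P(R_1\le x,R_2\le x)\to\Phi(x/\sqrt\rho)^2 .$$
Thus $P^*(R_1\le x)\to\Phi(x/\sqrt\rho)$ in probability. The convergence is uniform in $x$, by monotonicity and the continuity of the limit. As $\zeta^*-\zeta=R_1+D_n$, part (a) follows.

(b) Along any subsequence on which $\kappa_n$ converges in $[0,\infty]$, part (a) gives consistency if $\rho=c^2$ and $\lambda=0$. If $\rho>c^2$, the Kolmogorov distance between $N(x,\rho/c^2)$ and $N(0,1)$ is bounded away from zero uniformly in $x$, so consistency fails. The criterion now follows from Theorem 2. Finally, $\min(d,\nu)/2\le r\le\min(d,\nu)$, so $\kappa_n\to0$ if and only if $d\sqrt{\min(d,\nu)}=o(n)$. □
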